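# Faster Deterministic and Parallel Algorithms for Linear Inequalities with Two Variables per Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic, strongly polynomial algorithm that solves $m$ linear inequalities in $n$ variables, with at most two variables per inequality, in $\tilde O(mn)\cdot 2^{O(\sqrt{\log n\log\log n})}$ operations. The previous deterministic strongly polynomial bound was $O(mn^2\log m)$. A parallel version takes $\tilde O(n)$ time on $mn^{o(1)}$ processors. For rational input of $N$ bits and any constant $c>0$, a second deterministic algorithm takes $n\,2^{-c\sqrt{\log n}}\log^{O(1)}N$ time on $N^{O(1)}$ processors. This time is sublinear in $n$ when $N$ is polynomial in $n$. All bounds count arithmetic operations and comparisons.

## 1. Introduction

Our subject is the following problem.

**Definition 1.1** A *TVPI system* consists of $m$ inequalities $Ax\le b$ in $n$ real variables, where no row of $A$ has more than two nonzero entries. To *solve* it is to produce a solution or to report that there is none.

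We assume that $n\ge2$ and that every variable occurs. Arithmetic operations and comparisons have unit cost, parallel bounds refer to a CREW PRAM, and $\tilde O$ hides factors polylogarithmic in $m$ and $n$.

Shostak [17] described the solutions in terms of paths and cycles of a graph. Aspvall and Shiloach [1] turned this into a polynomial algorithm, and Megiddo [13] into a strongly polynomial one. Cohen and Megiddo [2] obtained $\tilde O(mn^2)$ deterministic time and $\tilde O(n^3+mn)$ expected time, and asked whether the latter bound can be met without randomization. The best deterministic strongly polynomial bound has remained the $O(mn^2\log m)$ of Hochbaum and Naor [7]; a later label-correcting algorithm [4] is slower.

Karczmarz [9] lowered the expected time to $\tilde O(mn+m^{3/4}n^{3/2})$. Cohen and Megiddo had also observed that their $n^3$ term would fall with the work of polylogarithmic-time all-pairs shortest paths, for which $\tilde O(mn)$ work was recently achieved [16]. Both routes depend on their randomized procedure for *locating a pool of values*. In other directions, optimization over TVPI systems is now strongly polynomial [3], and there are fast randomized interior point methods whose cost depends on the required accuracy [8].

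The best parallel time we know of, with polynomially many processors and at most polylogarithmic dependence on the input length, is the $\tilde O(n)$ of [2]. It takes $\tilde O(mn)$ processors deterministically and $\tilde O(n^2+m)$ with randomization. Lueker, Megiddo and Ramachandran [11] reach polylogarithmic time, but with $n^{O(\log n)}$ processors.

We improve both the deterministic bounds and the parallel time.

**Theorem 1.2** *For every integer $1\le L\le\log n$, a deterministic strongly polynomial algorithm solves TVPI systems with $\tilde O(L!\,mn^{1+2/L})$ operations in $\tilde O(L!\,n)$ parallel time. In particular, they can be solved deterministically*

i. *in $\tilde O(mn)\cdot2^{O(\sqrt{\log n\log\log n})}$ sequential time, and*

ii. *in $\tilde O(n)$ parallel time on $mn^{o(1)}$ processors.*

**Theorem 1.3** *Let $2\le k\le\sqrt n$. A TVPI system with rational data of $N$ bits can be solved deterministically in $(n/k)\log^{O(1)}N$ parallel time on $N^{O(1)}k^{O(\log k)}$ processors. In particular, for every constant $c>0$, time $n\,2^{-c\sqrt{\log n}}\log^{O(1)}N$ is attained with $N^{O(1)}$ processors.*

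Up to logarithmic factors, Theorem 1.2 improves the deterministic running time and processor count by $n^{1-o(1)}$. It answers the question of Cohen and Megiddo when $m\le n^{2-\Omega(1)}$, and up to a factor $n^{o(1)}$ for all $m$. Theorem 1.3 is not strongly polynomial, since its processor count depends on $N$.

Section 2 passes to monotone systems and adapts the procedure of [1, 2] for locating one value.

Section 3 reduces the problem to $\tilde O(mn)$ operations and polylogarithmically many pools. The plan is that of [2] and rests on parametric search [12]. For ordinary real weights, the shortest-path bounds it needs are those of [16], and we claim no priority for them. We give a self-contained construction for linear functions, using heavy paths [18].

Section 4 locates a pool deterministically and proves Theorem 1.2. It replaces many queries by a search at a few vertices that meet all the long paths found from those queries. Hitting Bellman–Ford paths of growing length greedily is an idea of Karczmarz and Sankowski [10].

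Section 5 proves Theorem 1.3. It finds polynomially many small vertex sets that cover most pieces of the relevant paths, and applies the exhaustive method of [11, 15] inside each set. Counting the vertices that lie between two others is borrowed from Fineman [5], and cycle bounds of limited length from [9].

Section 6 treats monotone input, and Section 7 discusses limitations.

## 2. Preliminaries

### 2.1. The associated graph

A *monotone system* is a directed multigraph $G=(V,E)$, possibly with loops, with a strictly increasing linear function $f_e$ on each edge. A solution is a vector $y$ with
$$y_v\le f_e(y_u)\qquad\text{for every edge }e=(u,v).$$
For a walk $P$, let $f_P$ be the composition of its edge functions. The slope $\gamma_P$ of $f_P$ is the *gain* of $P$.

We use the standard reduction to this form (see [6]). Rows without variables are checked directly. Write every other row as $\alpha p+\beta q\le\kappa$, where $\alpha,\beta>0$ and $p,q$ are literals $\pm x_i$, possibly equal. Introduce a variable $y_p$ for each literal, and replace the row by
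$$\alpha y_p-\beta y_{-q}\le\kappa,\qquad \beta y_q-\alpha y_{-p}\le\kappa .$$
A solution $x$ gives the solution $y_p=p(x)$. Conversely, averaging the two inequalities shows that a solution $y$ gives the solution $x_i=(y_{x_i}-y_{-x_i})/2$.

Add the loops $y_v\le2y_v+M$ and $y_v\le(y_v+M)/2$, which say that $|y_v|\le M$. For large $M$ this preserves feasibility. From now on $n=|V|$ and $m=|E|\ge n$; both have changed by constant factors.

**Remark 2.1** For Theorem 1.2, $M$ is symbolic. Gains do not involve $M$, and values are only added, compared, and scaled by numbers that do not involve $M$. Every value therefore has the form $\alpha+\beta M$, and lexicographic comparison reproduces the run for all sufficiently large $M$. At the end we check the inequalities symbolically and choose a real $M$ that satisfies them.

We analyze the algorithms on feasible systems only. If a run cannot continue, exceeds its stated bounds, or fails the final check, we report infeasibility.

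### 2.2. Properties of the least solution

Consider any feasible monotone system that is bounded below. Its solutions form a polyhedron closed under coordinatewise minimum, so there is a least solution $z$. Our algorithms compute $z$.

**Definition 2.2** An edge $e=(u,v)$ is *tight* if $z_v=f_e(z_u)$, and a walk is tight if all its edges are. A tight closed walk of gain greater than 1 is *critical*. A value $\xi$ is *low* at $v$ if $\xi<z_v$.

For a walk $P$ from $u$ to $v$ we have $f_P(z_u)\ge z_v$, with equality exactly when $P$ is tight. Hence, if $f_P(\xi)$ is low at $v$, then $\xi$ is low at $u$. The converse holds when $P$ is tight.

The next fact is a form of Shostak's theorem.

**Proposition 2.3** *From every vertex $s$, a tight path leads to a critical cycle.*

*Proof:* Suppose not. Let $\mu_v$ be the largest gain of a tight walk from $s$ to $v$, or 0 if there is none. These numbers are finite, $\mu_s\ge1$, and $\mu_v\ge\gamma_e\mu_u$ for every tight edge $e=(u,v)$. Thus $z-t\mu$ is a solution for small $t>0$, contradicting the minimality of $z$. ∎

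### 2.3. Locating values

**Problem 2.4** [Locate a pool] Given at most $n$ *queries* $(s,\xi)$, decide for each whether $\xi$ is low at $s$.

Solving the problem again with the values $\xi-\varepsilon$, for a symbolic infinitesimal $\varepsilon>0$, also detects the case $\xi=z_s$.

The following procedure keeps labels $\lambda(v)$. With each finite label it keeps a simple path $P(v)$ from $s$ to $v$ such that $\lambda(v)=f_{P(v)}(\xi)$.

**Algorithm 2.5** [Probe $(s,\xi)$ for $k$ phases]

i. Set $\lambda(s)=\xi$ and all other labels to $\infty$. Only $s$ is *active*.

ii. In each phase, treat all vertices $v$ simultaneously. Among the edges $e=(u,v)$ with $u$ active, choose one minimizing $\mu=f_e(\lambda(u))$. If there is one and $\mu<\lambda(v)$, proceed as follows.

- If $v\notin P(u)$, set $\lambda(v)=\mu$ and $P(v)=P(u)e$.
- Otherwise $e$ closes a cycle $C$ on $P(u)$. If $\gamma_C\ge1$, stop and answer "low". If $\gamma_C<1$, discard $\mu$.

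The vertices relabeled in one phase are the active vertices of the next.

iii. Return the paths $P(v)$ created in phase $k$.

**Proposition 2.6** *The answer "low" is always correct. If the probe does not stop, it returns at most $n$ simple paths with $k$ edges each, and $\xi$ is low if and only if $f_P(\xi)$ is low for some returned path $P$. The probe takes $\tilde O(km)$ operations and $\tilde O(k)$ parallel time.*

*Proof:* Suppose a cycle $C$ is closed at $v$, and let $\nu$ be the value at the start of $C$. This was once the label of $v$, so $f_C(\nu)=\mu<\nu$. Since $f_C(z_v)\ge z_v$, we get $(\gamma_C-1)(\nu-z_v)<0$. If $\gamma_C\ge1$, then $\nu$ is low, and hence so is $\xi$. If $\gamma_C<1$, then neither $\nu$ nor $\mu$ is low. In particular, no low value is discarded.

Now let $\xi$ be low, and suppose that the probe does not stop and phase $k$ creates no low label. Every vertex $u$ whose final label is low was then active with that label in some phase. For each tight edge $e=(u,v)$, that phase ensured
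$$\lambda(v)\le f_e(\lambda(u))<z_v.$$
Starting from $s$ and using Proposition 2.3, we reach a critical cycle $C$ through a vertex $w$ with $\lambda(w)<z_w$ and $\lambda(w)\le f_C(\lambda(w))$. This is impossible, because $f_C(z_w)=z_w$ and $\gamma_C>1$. So some returned path ends with a low value. The other implication holds for every walk.

For the bounds, store each $P(v)$ as a linked list and its vertex set as a persistent binary trie. An extension or a membership test then costs $O(\log n)$. ∎

## 3. The basic algorithm

This section proves the following.

**Proposition 3.1** *The vector $z$ can be computed by locating polylogarithmically many pools, with $\tilde O(mn)$ further operations that take polylogarithmic parallel time.*

### 3.1. The framework

A *comparison at $s$* asks for the sign of $f(z_s)-f'(z_s)$, for given linear functions $f,f'$. If their slopes agree, it is immediate. Otherwise it asks for the position of their crossing point relative to $z_s$. A batch of $t$ comparisons is therefore answered by sorting the crossing points at each vertex and running all the binary searches together. This takes $O(\log(t+1))$ pools.

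**Definition 3.2** Let $\delta(s,v)$ be the least number of edges of a tight walk from $s$ to $v$. For an out-tree $T_s$ in $G$ with root $s$, let $T_s[v]$ be its path to $v$. The tree is *$k$-correct* if, whenever $\delta(s,v)\le k$, the path $T_s[v]$ exists, is tight, and has $\delta(s,v)$ edges.

To get a 1-correct tree, choose for each out-neighbor $v\ne s$ an edge $e=(s,v)$ minimizing $f_e(z_s)$. We then double $k$ repeatedly.

Suppose all the trees are $k$-correct. At each inner vertex of each tree, call the edge to one child with a largest subtree *heavy*, and the other child edges *light*. The heavy edges partition the vertices of the tree into *heavy paths*. A path from the root has at most $\log_2 n$ light edges.

Fix $s$, and let $U$ be the set of vertices at depth $k$ in $T_s$. A *candidate* is a pair $(u,v)$ with $u\in U$ and $v\in T_u$. It stands for the walk $P=T_s[u]\,T_u[v]$, and its *key* is $(f_P(z_s),|P|,u)$, ordered lexicographically. The algorithm *offers* some of the candidates. At any moment, $u$ *holds* $v$ if $(u,v)$ has the least key among those offered at $v$ so far.

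**Algorithm 3.3** [Double the reach of $T_s$]

i. Perform stages $0,1,\dots,\lfloor\log_2n\rfloor$, each consisting of steps ii and iii.

ii. In stage 0, start the heavy path at the root of $T_u$ for every $u\in U$. In a later stage, for each vertex $w$ with holder $u$, start the heavy paths of $T_u$ that begin at light children of $w$.

iii. For $j=0,\dots,\lceil\log_2n\rceil$: each remaining started path, say of $T_u$, offers $(u,v)$ for its first $2^j$ vertices $v$, or for all its vertices if it has fewer. Update the holders. Keep the path only if it has more than $2^j$ vertices and $u$ holds the first $2^j$.

iv. For each $v\ne s$, choose the better of $T_s[v]$ and the walk of its holder, as far as these exist, comparing first by value at $z_s$ and then by length. Let the chosen walk have length $\ell_v$ and last edge $(w,v)$, and put $\ell_s=0$. Retain this edge if $\ell_w=\ell_v-1$. The new tree consists of what $s$ reaches through retained edges.

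### 3.2. Correctness

**Proposition 3.4** *The new tree is $2k$-correct.*

*Proof:* It suffices to show that, whenever $\delta(s,v)\le2k$, step iv chooses a tight walk with $\delta(s,v)$ edges. The last edge of such a walk is tight and comes from a vertex $w$ with $\delta(s,w)=\delta(s,v)-1$, so induction completes the proof. For $\delta(s,v)\le k$, the old tree supplies such a walk.

Let $k<\delta(s,v)\le2k$. Call $u$ a *midpoint* of $w$ if $\delta(s,u)=k$ and $\delta(u,w)=\delta(s,w)-k$. When $k\le\delta(s,w)\le2k$, the midpoints of $w$ are exactly the $u$ for which $(u,w)$ is a candidate whose walk is tight and has $\delta(s,w)$ edges.

Let $u$ be the least midpoint of $v$, and let $w$ lie on $T_u[v]$. Then $u$ is a midpoint of $w$, and every midpoint of $w$ is a midpoint of $v$. So $(u,w)$ has the least key of all candidates at $w$. Once it is offered, $u$ holds $w$ for good.

We claim that after stage $i$, the vertex $u$ holds every vertex of $T_u[v]$ preceded by at most $i$ light edges. By induction, the heavy path that $T_u[v]$ enters after $i$ light edges is started in stage $i$. It is not dropped while its offered prefix lies on $T_u[v]$ and further vertices remain. Hence all its vertices on $T_u[v]$ are offered, which proves the claim. After the last stage, $u$ holds $v$. ∎

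**Proposition 3.5** *Let $T_s$ be $n$-correct. For some edge $e=(u,v)$ with $u,v\in T_s$, the functions $f_e\circ f_{T_s[u]}$ and $f_{T_s[v]}$ have different slopes and cross at $z_s$.*

*Proof:* Take the critical cycle of Proposition 2.3. For each of its edges, both functions map $z_s$ to $z_v$. If the slopes agreed on every edge, multiplying around the cycle would show that its gain is 1. ∎

### 3.3. Complexity

*Proof of Proposition 3.1:* Heavy paths, depths and the functions $f_{T_u[v]}$ are found by Euler tours and pointer jumping, in polylogarithmic time and $\tilde O(n)$ operations per tree.

A stage of Algorithm 3.3 starts at most $m$ paths, because each vertex has at most one holder. The prefixes of the paths kept after step $j$ are pairwise disjoint: different trees cannot hold the same vertex, and the heavy paths of one tree are disjoint. Thus step $j+1$ makes at most $2n$ offers. A knockout tournament updates the holders in $O(\log m)$ rounds.

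One doubling therefore makes $\tilde O(m)$ comparisons at $s$ in polylogarithmically many rounds. Run all sources in step and treat each round as a batch. After $\lceil\log_2n\rceil$ doublings, Proposition 3.5 leaves at most $m$ possible values for each $z_s$. One more batch identifies the right one. ∎

## 4. Locating a pool deterministically

A large pool allows only short probes. The paths these return, however, can be met by a few vertices, and the search can continue there with longer probes.

**Proposition 4.1** *For $1\le L\le\log n$, Problem 2.4 can be solved deterministically with $\tilde O(L!\,mn^{1+2/L})$ operations in $\tilde O(L!\,n)$ parallel time.*

### 4.1. The algorithm

Let $K=\lceil n^{1/L}\rceil$. A call of *level $j$* receives at most $\min\{K^j,nK\}$ queries. The first call has level $L$.

**Algorithm 4.2** [Locate queries at level $j$]

i. Probe every query for $k=\min\{n,\lceil4nK^{2-j}\ln n\rceil\}$ phases. A query whose probe stops is low. A query whose probe returns no path is not low. If no other query remains, return.

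ii. Build a set $H$ that meets all the returned paths, by repeatedly adding a vertex that lies on the most paths not yet met.

iii. For each remaining query $q$ and each $w\in H$ on one of its paths, let $\xi_{q,w}$ be the least value that its paths carry to $w$. Sort these values into one list for each $w$.

iv. Repeat $j$ times. From each list take $K$ evenly spaced undecided entries, or all of them if there are fewer. Locate the chosen entries together by one call of level $j-1$. Entries below a low one are low, and entries above one that is not low are not low.

v. Declare $q$ low if and only if some $\xi_{q,w}$ is low.

### 4.2. Correctness and complexity

*Proof of Proposition 4.1:* No simple path has $n$ edges, so the call ends in step i when $k=n$. This always happens for $j\le2$.

Otherwise, there are at most $n\cdot nK\le n^3$ paths. Each greedy choice meets at least a fraction $k/n$ of those remaining. After $K^{j-2}$ choices, at most $n^3e^{-4\ln n}<1$ remain. Hence $|H|\le\min\{K^{j-2},n\}$, and the recursive calls have the required size.

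A repetition of step iv reduces $t$ undecided entries of a list to at most $t/(K+1)$. A list has at most $K^j$ entries, so $j$ repetitions decide them all.

If some $\xi_{q,w}$ is low, then so is $q$. Conversely, if $q$ is low, Proposition 2.6 provides a returned path that ends with a low value. Every value along this path is low, and the path meets $H$. So step v is correct.

In each call, the number of queries times $k$ is $O(nK^2\log n)$. The probes therefore take $\tilde O(mnK^2)$ operations and $\tilde O(n)$ time, and the returned paths have total length $\tilde O(n^2K^2)$.

Step ii keeps a counter at each vertex and has at most $n$ iterations. Each iteration finds the largest counter, removes the paths through that vertex, and updates the counters by sorting, all in polylogarithmic time. Each path is removed once. Thus a call, apart from its recursive calls, takes $\tilde O(mnK^2)$ operations and $\tilde O(n)$ time. There are at most $\sum_{j\le L}L!/j!\le e\,L!$ calls. ∎

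*Proof of Theorem 1.2:* Combine Section 2.1 with Propositions 3.1 and 4.1. Whether or not the system is feasible, every number computed is a rational expression of bounded size in the coefficients of a bounded number of walks, each with $O(Ln)$ edges. Its length is therefore polynomial in the input length.

For part i, take $L=\Theta(\sqrt{\log n/\log\log n})$. For part ii, take the largest $L$ with $L!\le\log n$, and schedule the operations on $O(mn^{2/L})$ processors. ∎

## 5. Sublinear parallel time

We add implied inequalities to $G$ so that the paths and cycles of Proposition 2.3 need only $O(n/k)$ edges.

Here $M=2^{N^{O(1)}}$ is an explicit number, large enough by Cramer's rule to preserve feasibility. Round $k$ down to a power of two, and put
$$h=\lceil n/k\rceil\ge k,\qquad W=k^3,\qquad \epsilon=10^{-4}.$$
Let $g^j_{uv}(t)$ be the minimum of $f_P(t)$ over the walks from $u$ to $v$ with at most $j$ edges, or $\infty$ if there are none. It is evaluated by $j$ Bellman–Ford phases.

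The *reverse system* has an edge $(v,u)$ with function $t\mapsto-f_e^{-1}(-t)$ for each edge $e=(u,v)$. Its solutions are the negatives of the solutions of $G$.

### 5.1. Local intervals

**Definition 5.1** Fix a length $\ell\ge1$. Let $I_v$ be the set of all $\xi$ such that $f_Z(\xi)\ge\xi$ for every closed walk $Z$ at $v$ with at most $\ell$ edges. Let $J_v$ be the interval with
$$\min J_v=\max_{P:\,v\to x}f_P^{-1}(\min I_x),\qquad \max J_v=\min_{P:\,x\to v}f_P(\max I_x),$$
where $x$ ranges over $V$ and $P$ over walks with at most $\ell$ edges.

We have $z_v\in J_v\subseteq I_v\subseteq[-M,M]$. Reversal negates these intervals.

**Proposition 5.2** *All the intervals can be computed in $\tilde O(\ell)$ time with a number of processors polynomial in $m$ and $\ell$.*

*Proof:* For a given $v$, build a system with a root and $\ell$ layers, each a copy of $V$. The edges leaving $v$ lead from the root to the first layer. Copies of all edges lead from each layer to the next. Identity edges lead from every copy of $v$ back to the root. Delete the vertices that lie on no cycle through the root.

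This system is bounded below, and its feasible root values are exactly $I_v$. Indeed, a value in $I_v$ extends to a solution by giving each vertex the least value carried to it through the layers.

Simple paths in this system have at most $2\ell$ edges, so a probe of $2\ell+1$ phases decides any query. Proposition 3.1 now gives $\min I_v$ in $\tilde O(\ell)$ time. The reverse system gives $\max I_v$, and $\ell$ Bellman–Ford phases in each direction give the $J_v$. ∎

Until the last step of the algorithm we use $\ell=10h$. Let $c(x)$ and $d(x)$ be the distances from $z_x$ to the nearer end of $I_x$ and of $J_x$, respectively. Then $d(x)\le c(x)$.

The *slack* of a closed walk $Z$ at $x$ is $f_Z(z_x)-z_x$. If $Z$ has at most $10h$ edges, the linear function $f_Z(\xi)-\xi$ is nonnegative at $z_x\pm c(x)$. Hence
$$f_Z(z_x)-z_x\ \ge\ |\gamma_Z-1|\,c(x).\tag{1}$$

**Definition 5.3** Let $\rho^j_x(y;\xi)=g^j_{yx}(g^j_{xy}(\xi))-\xi$. For a given pair of vertices $(u,v)$, put
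$$R_x(\xi)=\min\{\xi-\min I_x,\ \max I_x-\xi,\ \rho_x^{5h}(u;\xi),\ \rho_x^{5h}(v;\xi)\}.$$
A vertex $y$ is *close* to $x$ if $\rho_x^{2h}(y;\xi)<R_x(\xi)/30$. The vertex $x$ is *crowded* for $(u,v,\xi)$ if at least $W$ vertices are close to it. We omit the argument $\xi$ when it is $z_x$.

Suppose that $|\xi-z_x|\le c(x)/2$. By (1), both $\rho_x^{2h}(y;\xi)$ and $R_x(\xi)$ lie between $1/2$ and $3/2$ times their values at $z_x$. For such $\xi$, therefore,
$$\rho_x^{2h}(y)<R_x/90\ \Longrightarrow\ y\text{ is close to }x\ \Longrightarrow\ \rho_x^{2h}(y)<R_x/10.\tag{2}$$

The numbers $z_u$, $\min J_u$ and $\max J_u$ have $N^{O(1)}$ bits. Let $\Gamma_u$ consist of the points $\min J_u+(1+\epsilon)^j$ and $\max J_u-(1+\epsilon)^j$, for integers $j$ with $|j|$ bounded by a sufficiently large polynomial in $N$. If $d(u)>0$, then $\Gamma_u$ contains points $\xi^-$ and $\xi^+$ with
$$z_u-\epsilon d(u)\le\xi^-<z_u<\xi^+\le z_u+\epsilon d(u).\tag{3}$$

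### 5.2. The algorithm

**Algorithm 5.4** [Add shortcuts and solve]

i. Compute the intervals for $\ell=10h$, and the sets $\Gamma_u$.

ii. For all $u,v\in V$, all $\xi^-,\xi^+\in\Gamma_u$ and all thresholds $\theta^-,\theta^+$, form the set of vertices $x$ that satisfy
$$g^k_{xv}(g^k_{ux}(\xi^-))\le\theta^-,\qquad g^k_{xv}(g^k_{ux}(\xi^+))\le\theta^+$$
and are not crowded for $(u,v,g^k_{ux}(\xi^+))$. Only $n+1$ choices of each threshold need be tried. Put the set in a family $\mathcal X$ if it has at most $W^2$ vertices.

iii. For all $u,v$ and both endpoints $\xi$ of $J_u$, consider the walks attaining $g^k_{uv}(\xi)$. By breaking ties in Bellman–Ford, find one of largest gain and one of smallest gain. Put their vertex sets in $\mathcal X$.

iv. Repeat steps i–iii for the reverse system, adding to the same family.

v. For every $X\in\mathcal X$ and all $u,v\in X$, compute the piecewise linear function $g^k_{uv}$ of the induced graph $G[X]$. Add an edge $(u,v)$ for each of its linear pieces. Call the resulting graph $G^+$.

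vi. Compute the intervals $J_v$ of $G^+$ for $\ell=13h$, and return their left endpoints.

Each new edge represents a walk of $G$, so $G^+$ has the same solutions as $G$.

### 5.3. Properties of the sets

This subsection uses only that $z$ is a solution satisfying (3). It therefore applies equally to $-z$ in the reverse system.

Call a tight simple path *reduced* if no subpath can be replaced by a shorter walk with the same ends and the same function. Fix a reduced path $\pi$ with at most $h$ edges.

We measure the value at each vertex $v$ from the origin $z_v$. On $\pi$ we choose units so that every edge of $\pi$ has the identity function. The quantities $c,d,\rho,R$ are measured in these units; statements (1)–(3) do not depend on the units. An auxiliary vertex $x$ may have a unit of its own, even if it happens to lie on $\pi$. A walk from $\pi$ to $x$ and a walk from $x$ to $\pi$ then have functions of the respective forms
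$$t\mapsto at+p,\qquad t\mapsto(t+q)/b,\qquad\text{where }a,b>0\text{ and }p,q\ge0.$$

Let $S_1,S_2,\dots$ be nonempty edge-disjoint subpaths of $\pi$, in order, which we call *segments*. Let $S_i$ run from $u_i$ to $v_i$, and assume that
$$0<d(u_i)\le d(s)\qquad\text{for every vertex }s\text{ of }S_i.\tag{4}$$
Let $X_i$ be the set formed in step ii from $u_i,v_i$, points $\xi_i^\pm$ satisfying (3), and the thresholds $\theta^\pm=f_{S_i}(\xi_i^\pm)$.

**Proposition 5.5** *For all but at most $n/W$ indices $i$, the set $X_i$ contains every vertex of $S_i$.*

*Proof:* A vertex $s$ of $S_i$ satisfies both inequalities of step ii, so it is missing from $X_i$ only if it is crowded. Its test value $g^k_{u_is}(\xi_i^+)$ lies between 0 and $\epsilon d(u_i)\le\epsilon c(s)$, so (2) applies. It suffices to show that no vertex $y$ is close both to some $s\in S_i$ and to some $s'\in S_j$, where $i<j$.

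Suppose there is such a $y$, and let $R=\max\{R_s,R_{s'}\}>0$. Let the round trips attaining $\rho^{2h}_s(y)$ and $\rho^{2h}_{s'}(y)$ have coefficients $a,p,b,q$ and $a',p',b',q'$. By (2),
$$(p+q)/b<R_s/10,\qquad(p'+q')/b'<R_{s'}/10.$$
Since $R_{s'}\le c(s')$, inequality (1) gives $b'\le\frac{10}9a'$.

Let $Z$ follow $\pi$ from $s$ to $s'$, go to $y$, and return to $s$. It has at most $5h$ edges. Based at either $s$ or $s'$, it has gain $\gamma=a'/b$ and slack
$$\sigma=\frac{p'+q}b<\Big(\frac\gamma9+\frac1{10}\Big)R.$$
One of $c(s),c(s')$ is at least $R$, so (1) gives $\gamma-1<\gamma/9+1/10$. Thus $\gamma<2$, and $\sigma<R$. But $Z$ passes through $v_i$ and $u_j$, so $R_s\le\sigma$ and $R_{s'}\le\sigma$. This is a contradiction. ∎

**Proposition 5.6** *Every vertex belongs to at most $2W+7$ of the sets $X_i$.*

*Proof:* Let $x$ belong to $r$ of the sets, and renumber their segments $1,\dots,r$.

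For each $i$, the two inequalities of step ii supply a *left detour*, from the test at $\xi_i^-$, and a *right detour*, from the test at $\xi_i^+$. A detour consists of a walk $A_i$ from $u_i$ to $x$ and a walk $B_i$ from $x$ to $v_i$, each with at most $k$ edges. Write their functions as $a_it+p_i$ and $(t+q_i)/b_i$, and put $\eta_i=|a_i-b_i|$.

At the test point $t$, the composition of the two functions is at most $t$. By (3),
$$p_i+q_i\le\epsilon\,\eta_i\,d(u_i).\tag{5}$$
Moreover, $a_i\ge b_i$ for a left detour and $a_i\le b_i$ for a right detour.

Choose either detour at each index. For $i<j$, the walks $A_j$ and $B_i$ form a closed walk with the part of $\pi$ from $v_i$ to $u_j$. Apply (1) at whichever of $v_i,u_j$ has the larger $d$. With (4) and (5), this gives
$$|a_j-b_i|\le\epsilon(\eta_i+\eta_j).\tag{6}$$
For $i<j<l$ we have $a_j-b_j=(a_j-b_i)-(a_l-b_i)+(a_l-b_j)$. So $\eta_j\le2\epsilon(\eta_i+\eta_j+\eta_l)$, and hence $\eta_j\le5\epsilon\max\{\eta_i,\eta_l\}$.

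Let $i^*$ be the index of a detour with least $\eta$ among all $2r$ detours. For any choice of detours,
$$\eta_j\le5\epsilon\,\eta_i\qquad\text{if }i<j<i^*\text{ or }i^*<j<i.\tag{7}$$
We show that fewer than $l=W+4$ indices lie on each side of $i^*$, which proves the proposition.

Suppose that $i^*>l$, and use the right detours at $1,\dots,l$. We shall prove that $x$ is crowded in the test for $S_2$, contradicting $x\in X_2$.

Choose the unit at $x$ so that $b_1=1$. Then $\eta_1\le1$. By (6) and (7), all $a_i,b_i$ with $2\le i\le l$ are within $7\epsilon$ of 1. Let $D$ be the maximum of $d$ on the part of $\pi$ from $v_1$ to $u_l$. By (4) and (5),
$$p_i+q_i\le\epsilon\eta_iD\le\epsilon D\qquad(1\le i\le l).$$

*(a) The implications (2) apply at $x$.* Let $s$ attain $D$. The walk from $x$ along $B_1$ and $\pi$ to $s$ gives
$$D\le\max J_s\le\max I_x+q_1.$$
The walk from $s$ along $\pi$ and $A_l$ to $x$ gives
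$$\min I_x\le a_l\min J_s+p_l\le-a_lD+p_l.$$
Hence $c(x)\ge D/2$. The test value $g^k_{u_2x}(\xi_2^+)$ lies between 0 and $a_2\epsilon D+p_2$, which is less than $c(x)/2$.

*(b) We have $\eta_3>0$.* Otherwise $\eta_l=0$ by (7). Then (5) and (6) give $p_3=q_l=0$ and $a_3=b_3=a_l=b_l$. So $A_3B_l$ has the identity function and at most $2k$ edges. The part of $\pi$ from $u_3$ to $v_l$ has more than $W\ge2k$ edges, which is impossible since $\pi$ is reduced.

*(c) Many round trips from $x$ have small slack.* The part of $\pi$ from $v_3$ to $u_l$ has at least $W$ vertices. Each such vertex $y$ lies on the closed walk formed by $B_3$, this part, and $A_l$. Hence
$$\rho_x^{2h}(y)\le a_lq_3/b_3+p_l\le2\epsilon\eta_3D.$$

*(d) We have $R_x\ge\eta_3D/12$.* Consider a round trip from $x$ through $s\in\{u_2,v_2\}$, with at most $5h$ edges each way. Let its coefficients be $b,q$ on the way to $s$ and $a,p$ on the way back. Its slack is $\sigma=aq/b+p$. Since $c(x)\ge D/2$ and $\eta_3\le1$, we need only bound $\sigma$ from below in the case $\sigma\le c(x)/4$. Then (1) gives $a/b\ge3/4$, so
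$$p+q\le\tfrac43\sigma\le c(x)/3.$$

For $i\in\{3,l\}$, go from $x$ to $s$ as in this round trip, follow $\pi$ to $u_i$, and return by $A_i$. This closed walk has at most $7h$ edges. Dividing (1) by $a_i$ gives
$$\Big|\frac1b-\frac1{a_i}\Big|\,c(x)\le\frac qb+\frac{p_i}{a_i}.$$
As $q\le c(x)/3$ and $p_i\le2\epsilon c(x)$, either inequality implies $1/b\le2$. Adding the two yields
$$\Big|\frac1{a_3}-\frac1{a_l}\Big|\,c(x)\le4q+2\epsilon\eta_3D.$$
By (6), $|a_3-a_l|\ge\eta_3-|a_l-b_3|\ge(1-2\epsilon)\eta_3$. The left side is therefore at least $0.49\,\eta_3D$. It follows that $q\ge0.12\,\eta_3D$ and $\sigma\ge0.09\,\eta_3D$, proving (d).

Since $2\epsilon<1/(12\cdot90)$, statements (a)–(d) and (2) show that $x$ is crowded, as claimed.

If $l$ indices lie after $i^*$, use the left detours at $r,r-1,\dots,r-l+1$ in place of the right detours at $1,\dots,l$. Choose the unit so that $a_r=1$; again $\eta_r\le1$. The argument repeats with $(A,a,p)$ and $(B,b,q)$ exchanged, except that the test value in (a) is still bounded through an entering walk, now $A_{r-1}$. In (d), the closed walks leave $x$ by $B_i$, follow $\pi$ to $s$, and return as in the given round trip. They give $|1/a-1/b_i|\,c(x)\le p/a+q_i/b_i$, and so the same lower bound on $p$. ∎

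### 5.4. Correctness and complexity

*Proof of Theorem 1.3:* We first claim that every reduced path can be replaced by a tight walk of $G^+$ with the same ends, no smaller gain, and at most $12h$ edges.

Cut the path into at most $k$ parts with at most $h$ edges each. Cut each part $\pi$ into at most $2h/k$ blocks with at most $k$ edges each. Split each block at a vertex where $d$ is least, in the units of $\pi$, and ignore empty halves.

When this least value is positive, the second half of the block satisfies (4). Apply Section 5.3 to these second halves. By Proposition 5.6, $\sum_i|X_i|\le3Wn$, so at most $3n/W$ of the sets have more than $W^2$ vertices. With Proposition 5.5, all but $4n/W$ of these halves lie inside members of $\mathcal X$. The reverse system gives the same conclusion for the corresponding first halves.

When the least value is zero, the coordinate of $z$ at the splitting vertex is an endpoint of its interval $J$. For each half, step iii or its reverse then provides a member of $\mathcal X$ containing a tight walk with the same ends, at most $k$ edges, and no smaller gain.

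Whenever $G[X]$ contains a tight walk from $u$ to $v$ with at most $k$ edges, the piece of its function $g^k_{uv}$ just to the left of $z_u$ is tight and has at least the gain of that walk. So all but $8n/W$ halves of $\pi$ can be replaced by single edges of $G^+$. Over all parts, the number of edges is at most
$$k\,(4h/k+8nk/W)\le12h,$$
which proves the claim.

Now fix a vertex $s$. Among the critical closed walks reachable from $s$ by tight edges, take one with the fewest edges. It is a simple cycle, say through $w$, and deleting its edge into $w$ leaves a reduced path. A shortest tight path from $s$ to $w$ is also reduced. By the claim, $G^+$ has a critical closed walk at $w$ and a tight walk from $s$ to $w$, each with at most $13h$ edges. In step vi, the first gives $\min I_w=z_w$, and the second gives $\min J_s=z_s$.

It remains to bound the cost. By Proposition 5.2, steps i–iv take $h\log^{O(1)}N$ time on $N^{O(1)}$ processors, and $|\mathcal X|=N^{O(1)}$.

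Step v uses the recurrence $g^{2j}_{uv}=\min_{x\in X}g^j_{xv}\circ g^j_{ux}$, as in [11]. The functions are increasing and concave, so the number of pieces is subadditive under both composition and minimum. Each function therefore has at most
$$(m+1)(2W^2)^{\log_2k}=m\,k^{O(\log k)}$$
pieces. Each doubling composes all pairs of pieces and takes the lower envelope, in polylogarithmic time.

Thus $G^+$ has $N^{O(1)}k^{O(\log k)}$ edges, and Proposition 5.2 gives the stated bounds for step vi. All numbers have $N^{O(1)}$ bits. ∎

## 6. Monotone systems

Suppose that every two-variable inequality of the input has coefficients of opposite signs. After writing the one-variable inequalities as loops, we have a monotone system without doubling the variables. If it is feasible and bounded below, both algorithms return its least solution. If it is feasible and bounded above, the reverse system yields its greatest solution.

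The optimal costs of a deterministic Markov decision process, with a discount factor in $(0,1)$ for each action, form such a greatest solution (see [9, 14]). The bounds of Theorems 1.2 and 1.3 therefore hold for these processes, with $n$ states and $m$ actions.

## 7. Concluding remarks

The factor $n^{o(1)}$ in Theorem 1.2 comes entirely from the recursion in Algorithm 4.2. A deterministic $\tilde O(mn)$ solution of Problem 2.4 would remove it, but we have not found one.

In Theorem 1.3, the dependence on $N$ enters through $M$ and the sets $\Gamma_u$. The saving in time with polynomially many processors exceeds every power of $\log n$, but is smaller than every positive power of $n$. It is limited by the $k^{O(\log k)}$ pieces computed in step v.

Both algorithms recognize an infeasible system by failing to produce a solution. They do not return a certificate of infeasibility.
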